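# Near-Optimal Convergence of Nonlinear GMRES with a Logarithmic Window for Linear Systems with a Dominant Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed nonlinear GMRES (NGMRES) combines one fixed-point step with the most recent iterates. For linear systems with a positive definite symmetric part, the standard estimates give $O(\kappa)$ iterations per digit, where $\kappa$ is a condition number. We ask what can be gained by retaining different iterates. We give a selection rule that reads only residual norms, and analyze it in exact arithmetic for real matrices whose field of values lies in a sector of half-angle $\varphi<\pi/4$. For every $\theta>\pi/(2\pi-2\varphi)$, a suitable value of the rule's one parameter yields $O(\kappa^\theta)$ iterations per digit with $O(\log\kappa)$ stored iterates. On this class, even full GMRES cannot have an exponent below $\pi/(2\pi-2\varphi)$.

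## 1. Introduction

Let a system $g(x)=0$ be treated by a fixed-point iteration $x_{k+1}=q(x_k)$. The NGMRES method of Washio and Oosterlee [16] replaces this update by

$$x_{k+1}=q(x_k)+\sum_{i\in\mathcal W_k}\beta_i^{(k)}\big(q(x_k)-x_i\big),\tag{1.1}$$

where the coefficients minimize

$$\Big\|g(q(x_k))+\sum_{i\in\mathcal W_k}\beta_i^{(k)}\big(g(q(x_k))-g(x_i)\big)\Big\|.\tag{1.2}$$

Norms without a subscript are Euclidean. In NGMRES($m$), the *window* $\mathcal W_k$ consists of the last $m+1$ indices.

Our setting is that of Greif and He [10]:

$$g(x)=Ax-b,\qquad q(x)=x-g(x),\qquad r_k=g(x_k),\qquad A\in\mathbb R^{n\times n}.$$

We assume throughout that $H=(A+A^T)/2$ is positive definite and that arithmetic is exact. Put

$$\mu=\lambda_{\min}(H),\qquad \nu=\lambda_{\min}\big((A^{-1}+A^{-T})/2\big),\qquad \kappa=\frac1{\mu\nu}\ge1.$$

For symmetric $A$, this $\kappa$ is the usual condition number.

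It is shown in [10] that full NGMRES reproduces GMRES, and that NGMRES(1) does so for symmetric and shifted skew-symmetric matrices. For general $A$, the estimate in [10, Theorem 4.1] is

$$\|r_{k+1}\|\le\sqrt{1-1/\kappa}\,\|r_k\|.\tag{1.3}$$

It guarantees $O(\kappa)$ iterations per digit for every $m$, including $m=0$.

Estimates of this type go back to [8, 15]. Grcar [9] wrote Orthomin($m$) as the minimization that NGMRES($m$) performs, and pointed out that its known bounds ignore $m$. On some systems a longer window does not improve the rate [6]. The recent nonlinear analyses [11, 12] establish convergence and describe acceleration through the gain of the least-squares problem. Much smaller iteration counts are known for full GMRES [2], whose storage grows with the count.

Since NGMRES stores iterates rather than search directions, (1.1) makes sense for any selection of past iterates. Two iterates that are far apart record the net effect of all the steps between them. This leads to our question: *can a short window of well-chosen iterates give NGMRES the worst-case speed of full GMRES on nonsymmetric systems?*

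To define our selection, fix $0<\varepsilon\le1/2$. Split an interval $(a,a+\ell]$ into its *tail* $(a,a+(1-\varepsilon)\ell]$ and its *head* $(a+(1-\varepsilon)\ell,a+\ell]$. The *tree intervals* are $(0,1]$ and all intervals obtained from it by repeated splitting. The *level* of $x_k$ is

$$y_k=\|r_k\|^2/\|r_0\|^2.$$

Each new iterate is assigned a level at which it expires.

> **Algorithm 1.** NGMRES with a logarithmic window
>
> **Require:** $x_0$ with $r_0\ne0$, and $0<\varepsilon\le1/2$.
>
> 1. Set $\mathcal W_0=\{0\}$ and $a_0=0$.
> 2. For $k=0,1,\dots$, perform steps 3–5.
> 3. Compute $x_{k+1}$ from (1.1)–(1.2). Stop if $r_{k+1}=0$.
> 4. Let $a_{k+1}$ be the lower endpoint of the smallest tree interval containing $y_k$ and $y_{k+1}$.
> 5. Set $\mathcal W_{k+1}=\{i\in\mathcal W_k\cup\{k+1\}:a_i<y_{k+1}\}$.

Only the rule for discarding iterates differs from NGMRES($m$). The rule uses no spectral estimates and no additional products with $A$ or $A^T$.

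Let $0\le\varphi<\pi/2$. We call a real square matrix $C$ *$\varphi$-sectorial* if its symmetric part is positive definite and $|\arg v^*Cv|\le\varphi$ for all complex $v\ne0$. For $A=H+S$, this means $\|H^{-1/2}SH^{-1/2}\|\le\tan\varphi$. Thus $\varphi<\pi/4$ says that the symmetric part dominates. Define

$$\theta(\varphi)=\frac{\pi}{2\pi-2\varphi},$$

which increases from $1/2$ to $2/3$ on $[0,\pi/4]$. We establish the following.

1. Algorithm 1 stores $O(\varepsilon^{-1}\log(\kappa/\mathrm{tol}))$ iterates on its way to a relative residual $\mathrm{tol}$. Restarting removes the dependence on $\mathrm{tol}$.
2. If $A$ is $\varphi$-sectorial with $\varphi<\pi/4$, $\theta>\theta(\varphi)$, and $\varepsilon\le\varepsilon_0(\varphi,\theta)$ is fixed, then it takes $O(\kappa^\theta\log(1/\mathrm{tol}))$ steps. A further skew-symmetric perturbation of norm $O(\mu)$ is allowed.
3. No window, however long, gives an exponent below $\theta(\varphi)$ on this class.
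4. For the convection-diffusion problem of [10] with fixed convective coefficients, $O(\log(1/h))$ stored iterates give $O(h^{-1-\eta})$ steps per digit, for any fixed $\eta>0$. The bound (1.3) gives $O(h^{-2})$.

The second item is the main result. The third is a classical potential-theoretic argument, included for comparison.

**Remark 1.1.** Several ingredients have precedents. Retaining the net correction of a group of steps is the idea behind GCRO [4] and LGMRES [1], and the subspace method of [14], following Nemirovski, retains $x_k-x_0$. Selective truncation is studied in [5]. Step 4 is an unbalanced version of the bisection rule in powersort [13]. Semi-iterative methods [7] attain the optimal asymptotic rate for a given region of the plane, but they must be supplied with that region. We know of no earlier $O(\kappa^\theta)$ bound with $\theta<1$ on this class for a truncated or restarted minimal residual iteration with logarithmic storage.

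Section 2 contains the properties of the window and proves the first item. Section 3 shows how a block of steps can be summarized by one vector. Section 4 proves the second and third items, section 5 proves the fourth, and section 6 lists open questions.

## 2. Orthogonality properties and window size

Scale the problem so that $\|r_0\|=1$, and let

$$\mathcal D_k=\operatorname{span}\{r_i-r_j:i,j\in\mathcal W_k\}.$$

The orthogonality relations of [10, section 3.1] carry over to our window.

**Lemma 2.1.** *Let $r_k\ne0$. Then $r_k$ and $r_{k+1}$ are orthogonal to $\mathcal D_k$, and $r_k-r_{k+1}\in\mathcal D_k+\operatorname{span}\{Ar_k\}$. Moreover,*

$$r_i^T(r_i-r_{k+1})=\|r_i-r_{k+1}\|^2=y_i-y_{k+1}\qquad(i\in\mathcal W_k),\tag{2.1}$$

$$y_k-y_{k+1}\ge\nu\,r_k^TAr_k\ge y_k/\kappa.\tag{2.2}$$

*Proof.* We have $k\in\mathcal W_k$ and $g(q(x_k))=r_k-Ar_k$. Hence $r_{k+1}$ is the point of least norm in the affine space $r_k+\mathcal D_k+\operatorname{span}\{Ar_k\}$, and it is orthogonal to the difference of any two points of that space. This gives (2.1) and $r_{k+1}\perp\mathcal D_k$. It also gives $r_{k+1}\perp\mathcal D_{k+1}$, because $\mathcal W_{k+1}\subset\mathcal W_k\cup\{k+1\}$. Note that $\mathcal D_0=\{0\}$.

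Minimizing along $Ar_k$ alone gives $y_k-y_{k+1}\ge(r_k^TAr_k)^2/\|Ar_k\|^2$. Now (2.2) follows from $v^TAv\ge\nu\|Av\|^2$ and $v^TAv\ge\mu\|v\|^2$. ∎

In particular, the levels decrease strictly, so step 4 is well defined. Call an interval *occupied* if it contains a level. Its *first index* is then the least $i$ for which it contains $y_i$.

**Theorem 2.2.** *Let $r_k\ne0$. The window $\mathcal W_k$ is the set of first indices of the tree intervals containing $y_k$, and*

$$|\mathcal W_k|\le2+\varepsilon^{-1}\log(\kappa/y_k).$$

*Proof.* Let $1\le i\le k$. The largest tree interval with first index $i$ is the tail of the smallest tree interval containing $y_{i-1}$ and $y_i$. Its lower endpoint is $a_i$, so it contains $y_k$ exactly when $y_k>a_i$, that is, when $i\in\mathcal W_k$. The index $0$ corresponds to $(0,1]$.

If a tree interval contains $y_k$ and has first index less than $k$, it also contains $y_{k-1}$. By (2.2), its length is at least $y_k/\kappa$. An interval obtained by $d$ splittings has length at most $e^{-\varepsilon d}$, and for each $d$ only one such interval contains $y_k$. The bound follows. ∎

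If $I=(a,a+\ell]$ is a head or is $(0,1]$, then it is partitioned by the heads

$$\big(a+(1-\varepsilon)^{i+1}\ell,\ a+(1-\varepsilon)^i\ell\big],\qquad i=0,1,\dots,\tag{2.3}$$

which we call its *children*.

We now fix notation for an occupied head $I=(a,a+|I|]$. Since $a>0$, (2.2) shows that $I$ contains finitely many levels $y_p,\dots,y_{p'-1}$. Put

$$N(I)=p'-p,\qquad z_I=r_p-r_{p'}.$$

Let $J_1,\dots,J_L$ be the occupied children of $I$, with first indices $p=k_1<\dots<k_L$, and let $k_{L+1}=p'$. Write

$$z_j=r_{k_j}-r_{k_{j+1}},\qquad t_j=y_{k_j}-a.$$

Finally, divide $\{1,\dots,L\}$ into the groups of consecutive indices

$$G_s=\{j:2^{-s-1}t_1<t_j\le2^{-s}t_1\},\qquad s=0,1,\dots.$$

**Lemma 2.3.** *With this notation, the following hold.*

(a) *$\mathcal W_{k_j}=\mathcal W_p\cup\{k_1,\dots,k_j\}\subset\mathcal W_k$ for $k_j\le k<p'$.*

(b) *$\mathcal D_{k_j}=\mathcal D_p+\operatorname{span}\{z_1,\dots,z_{j-1}\}$, $z_j\perp\mathcal D_{k_j}$, and $\|z_j\|^2=y_{k_j}-y_{k_{j+1}}>0$.*

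(c) *$\varepsilon t_j\le|J_j|\le2\varepsilon t_j$ and $|G_s|\le2/\varepsilon$.*

*Proof.* A tree interval containing $y_{k_j}$ either contains $I$, has the form $(a,a+(1-\varepsilon)^i|I|]$, or lies in $J_j$. The first indices of intervals of the first two kinds make up $\mathcal W_p\cup\{k_1,\dots,k_j\}$, and all these intervals contain $y_k$ for $k_j\le k<p'$. Those of the third kind have first index $k_j$. Theorem 2.2 gives (a), and (b) follows from (a) and Lemma 2.1.

The bounds on $|J_j|$ are read off from (2.3). If $j<j'$ belong to one group, then $1/2<t_{j'}/t_j<(1-\varepsilon)^{j'-j-1}$. Hence $|G_s|\le2+\varepsilon^{-1}\log2\le2/\varepsilon$. ∎

## 3. Summarizing a block of steps

When the level leaves a head $I$, the iterates strictly between $x_p$ and $x_{p'}$ have all expired. We show that what remains acts like a single step taken along a vector close to $r_p$. The main point is to control the energy $u^TAu$ of this vector $u$.

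### 3.1. Triangular sectorial matrices

For a $\varphi$-sectorial matrix $C$, write $\|x\|_C=(x^TCx)^{1/2}$. Factoring out the square root of the symmetric part on both sides gives

$$|x^TCx'|\le\sec\varphi\,\|x\|_C\|x'\|_C.\tag{3.1}$$

The inverse of $C$ is $\varphi$-sectorial, as is $U^TCU$ for any real $U$ of full column rank.

The next proof uses the familiar device of conjugating by $\operatorname{diag}(\zeta^j)$; see [3].

**Lemma 3.1.** *Let $C\in\mathbb R^{L\times L}$ be upper triangular and $\varphi$-sectorial, with $0<\varphi<\pi/2$. Put $\Lambda_L=e(2L)^{2\varphi/\pi}$. For every real $x$,*

$$\frac{\cos^2\varphi}{\Lambda_L}\sum_jC_{jj}x_j^2\le\|x\|_C^2\le\Lambda_L\sum_jC_{jj}x_j^2.$$

*Proof.* After a diagonal scaling, we may assume that $C_{jj}=1$, $\|x\|=1$, and $L\ge2$. Consider the polynomial

$$f(\zeta)=\sum_{i\le j}C_{ij}x_ix_j\zeta^{j-i}.$$

It has degree less than $L$, and $f(0)=1$. On the unit circle, $f(\zeta)=v^*Cv$ with $v_j=\zeta^jx_j$. By the maximum principle, $f$ therefore maps the open unit disk into the sector $|\arg w|<\varphi$.

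It follows that $f^{\pi/(2\varphi)}$ has positive real part, and the Schwarz lemma gives

$$|f(\zeta)|\le\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^{2\varphi/\pi}.$$

Apply the maximum principle to $f(\zeta)/\zeta^{L-1}$ outside the circle $|\zeta|=1-1/L$. This yields

$$\|x\|_C^2=f(1)\le(1-1/L)^{1-L}(2L)^{2\varphi/\pi}\le\Lambda_L.$$

The same bound holds for $C^{-1}$. By (3.1),

$$1=x^TC(C^{-1}x)\le\sec\varphi\,\|x\|_C\|x\|_{C^{-1}}\le\sec\varphi\,\Lambda_L^{1/2}\|x\|_C,$$

which is the lower bound. ∎

### 3.2. Representatives

**Definition 3.2.** A *representative* of an occupied head $I$ is a vector $u_I$ such that

$$u_I\perp\mathcal D_p,\qquad z_I\in\mathcal D_p+\operatorname{span}\{Au_I\},\qquad\|u_I-r_p\|\le8|I|^{1/2}.$$

Its *energy* is $E_I=u_I^TAu_I$.

Since $0\ne z_I\perp\mathcal D_p$, a representative is nonzero and satisfies $Au_I\in\mathcal D_p+\operatorname{span}\{z_I\}$. If $N(I)=1$, then $r_p$ is a representative by Lemma 2.1, and we always choose it.

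Suppose that $J_1,\dots,J_L$ have representatives $u_1,\dots,u_L$, with energies $E_1,\dots,E_L$. Lemma 2.3(b) and induction on $j$ give

$$\mathcal D_p+\operatorname{span}\{Au_1,\dots,Au_j\}=\mathcal D_p+\operatorname{span}\{z_1,\dots,z_j\}.\tag{3.2}$$

For $i>j$, this space lies in $\mathcal D_{k_i}$ and is thus orthogonal to $u_i$. Therefore

$$C=U^TAU,\qquad U=[u_1,\dots,u_L],\tag{3.3}$$

is upper triangular with positive diagonal entries $E_j$. In particular, $U$ has full column rank.

**Theorem 3.3.** *Suppose that the matrix (3.3) is $\varphi$-sectorial with $0<\varphi<\pi/4$, and that*

$$\Lambda\delta\le\frac1{200},\qquad\text{where}\quad\Lambda=e(4/\varepsilon)^{2\varphi/\pi},\quad\delta=8\sqrt{2\varepsilon}.\tag{3.4}$$

*Then $I$ has a representative whose energy satisfies*

$$\sum_{j\in G_s}\frac1{E_j}\le\frac{768\,\Lambda\,2^s}{E_I}\qquad\text{for all }s\ge0.\tag{3.5}$$

Two comments precede the proof. Condition (3.4) holds for small $\varepsilon$ because $2\varphi/\pi<1/2$, and this is the source of our restriction on the angle. Also, the constant 8 in Definition 3.2 is the same for $I$ as for its children, so errors do not accumulate when the theorem is applied repeatedly.

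*Proof.* **Step 1: a triangular system.** By (3.2), there is $w\in\mathbb R^L$ with $z_I-AUw\in\mathcal D_p$. Multiplying by $U^T$ gives $Cw=c$, where

$$c_j=u_j^Tz_I=u_j^T(r_{k_j}-r_{p'}).$$

The second equality uses $r_p-r_{k_j}\in\mathcal D_{k_j}$.

Let $\xi=a-y_{p'}\ge0$ and $T_j=t_j+\xi$. Since $k_j\in\mathcal W_{p'-1}$, (2.1) gives

$$r_{k_j}^T(r_{k_j}-r_{p'})=\|r_{k_j}-r_{p'}\|^2=T_j.$$

Definition 3.2 and Lemma 2.3(c) give $\|u_j-r_{k_j}\|\le\delta\sqrt{t_j}$. Consequently,

$$c=T+d,\qquad|d_j|\le\delta\sqrt{t_jT_j}.\tag{3.6}$$

**Step 2: estimates for $R=C^{-1}$.** The matrix $R$ is upper triangular and $\varphi$-sectorial, with diagonal entries $1/E_j$. Let $P_k$ be the projection onto the first $k$ coordinates, and let $\mathbf1$ be the vector of ones. Define

$$\mathbf1_k=P_k\mathbf1,\qquad f_k=\|\mathbf1_k\|_R,\qquad[x]=\max_{1\le k\le L}\frac{\|P_kx\|_R}{f_k}.$$

Then $[\,\cdot\,]$ is a norm and $[\mathbf1]=1$.

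By triangularity, $x^TRx'=(P_kx)^TRx'$ whenever $x'=P_kx'$. For such $x'$, (3.1) gives

$$|x^TRx'|\le\sqrt2\,[x]\,f_k\|x'\|_R.\tag{3.7}$$

Similarly, for $i\le k$ we have $f_i^2=\mathbf1_k^TR\mathbf1_i\le\sqrt2f_kf_i$. Hence

$$f_i\le\sqrt2f_k\quad(i\le k),\qquad[\mathbf1_i]\le\sqrt2.\tag{3.8}$$

Let $Q=G_s\cap\{1,\dots,k\}$. Its indicator vector has the form $\mathbf1_{i'}-\mathbf1_i$ with $0\le i\le i'\le k$, so its $R$-norm is at most $2\sqrt2f_k$. Apply Lemma 3.1 to the principal submatrix of $R$ on $Q$, whose order is at most $2/\varepsilon$. The lower bound gives

$$\sum_{j\in Q}1/E_j\le16\Lambda f_k^2.\tag{3.9}$$

The upper bound, combined with (3.9), gives

$$[x]\le4\Lambda\max_j|x_j|\qquad\text{if }x\text{ is supported in one group.}\tag{3.10}$$

**Step 3: the main term.** With $T_{L+1}=0$, we have $T=\sum_k(T_k-T_{k+1})\mathbf1_k$, and the coefficients are positive. Therefore

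$$V:=\mathbf1^TRT=\sum_k(T_k-T_{k+1})f_k^2=\xi f_L^2+\int_0^{t_1}f_{j(t)}^2\,dt,$$

where $j(t)=\max\{j:t_j\ge t\}$. The same expansion and (3.7) give

$$|x^TRT|\le\sqrt2\,[x]\,V.\tag{3.11}$$

Let $k(s)$ be the last index in $G_0\cup\dots\cup G_s$, and set

$$F_s=f_{k(s)}^2,\qquad\tau_s=2^{-s}t_1,\qquad\alpha_s=\sqrt{\tau_s(\tau_s+\xi)}.$$

By (3.8), $f_L^2\ge F_s/2$, and $f_{j(t)}^2\ge F_s/2$ for $t\le\tau_s/2$. Integration over $(0,\tau_s/2]$ shows that

$$V\ge2^{-s-2}T_1F_s.\tag{3.12}$$

Integration over the disjoint intervals $(\tau_s/4,\tau_s/2]$ shows that $\sum_s\tau_sF_s\le8\int_0^{t_1}f_{j(t)}^2\,dt$.

If $\tau_s\ge\xi$, then $\alpha_s\le\sqrt2\tau_s$. The remaining $\alpha_s$ are bounded by $\sqrt{2\tau_s\xi}$, so their sum is at most $5\xi$. Using $F_s\le2f_L^2$ for these terms, we obtain

$$\sum_s\alpha_sF_s\le12V.\tag{3.13}$$

**Step 4: the error term.** Let $d^{(s)}$ be the part of $d$ supported in $G_s$. By (3.6) and (3.10),

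$$[d^{(s)}]\le4\Lambda\delta\alpha_s,\qquad\text{and hence}\qquad\|d^{(s)}\|_R\le4\Lambda\delta\alpha_s\sqrt{F_s}.$$

Applying (3.7) with $k=k(s)$, and then (3.13) and (3.4), gives

$$|x^TRd|\le4\sqrt2\,\Lambda\delta\,[x]\sum_s\alpha_sF_s\le\tfrac12[x]\,V.$$

Since $w=R(T+d)$, the sum $W=\mathbf1^Tw$ is at least $V/2>0$. Together with (3.11), this shows that $\hat w=w/W$ satisfies

$$|x^T\hat w|\le4[x]\qquad\text{for all }x\in\mathbb R^L.\tag{3.14}$$

**Step 5: the representative.** Set $u_I=U\hat w$. The first two conditions of Definition 3.2 hold by construction. For the third, write

$$u_I-r_p=-\sum_{i<L}\big(1-\mathbf1_i^T\hat w\big)z_i+\sum_j\hat w_j(u_j-r_{k_j}).$$

The vectors $z_i$ are orthogonal, and $\sum_{i<L}\|z_i\|^2\le t_1$. By (3.8) and (3.14), their coefficients have modulus at most $1+4\sqrt2<7$.

By (3.10) and (3.14), applied to a vector of signs, $\sum_{j\in G_s}|\hat w_j|\le16\Lambda$. The second sum therefore has norm at most

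$$16\Lambda\delta\sum_s\sqrt{\tau_s}\le\sqrt{t_1}.$$

Thus $\|u_I-r_p\|\le8\sqrt{t_1}\le8|I|^{1/2}$.

It remains to bound the energy. Since $\alpha_s\le2^{-s/2}T_1$,

$$[c]\le\sqrt2\,T_1+4\Lambda\delta\sum_s\alpha_s\le\tfrac32T_1.$$

By (3.14) and (3.12),

$$E_I=\hat w^TC\hat w=\frac{c^T\hat w}{W}\le\frac{12T_1}{V}\le\frac{48\cdot2^s}{F_s}.$$

Combining this with (3.9) for $k=k(s)$ proves (3.5). ∎

## 4. Convergence analysis

We consider matrices of the form

$$A=H+S_1+S_0,\qquad\|H^{-1/2}S_1H^{-1/2}\|\le\tan\varphi,\qquad\|S_0\|\le\omega\mu,\tag{4.1}$$

where $S_0$ and $S_1$ are skew-symmetric. The case $\omega=0$ is the class of $\varphi$-sectorial matrices.

**Theorem 4.1.** *Let $0\le\varphi<\pi/4$ and $\theta>\theta(\varphi)$. There is $\varepsilon_0=\varepsilon_0(\varphi,\theta)>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\omega\ge0$, there is a constant $\Gamma=\Gamma(\varphi,\theta,\varepsilon,\omega)$ such that, for every $A$ satisfying (4.1), every $b$ and $x_0$, and every $\mathrm{tol}\in(0,1/2]$, Algorithm 1 reaches $\|r_k\|\le\mathrm{tol}\,\|r_0\|$ within*

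$$\Gamma\,\kappa^\theta\log(1/\mathrm{tol})$$

*steps. Each of these steps uses at most $2+\varepsilon^{-1}\log(\kappa/\mathrm{tol}^2)$ stored iterates.*

The theorem requires no normality, and its constants do not depend on the dimension. The idea of the proof is that a head containing many levels has a representative of very small energy. That representative is close to a residual, so its energy cannot be much less than $\mu$ times the current level.

Choose $\varphi'\in(\varphi,\pi/4)$ and $\eta\in(0,1]$ such that $\theta'=\theta(\varphi')$ satisfies $\theta'+\eta<\theta$. Take $\varepsilon_0$ so small that every $\varepsilon\le\varepsilon_0$ satisfies both (3.4), with $\varphi'$ in place of $\varphi$, and

$$1100\,\varepsilon^\eta\le\tfrac12(1-2^{-\eta}).\tag{4.2}$$

In particular, $\varepsilon\le1/64$.

Fix a child $I_*$ of $(0,1]$, and let $y_*$ be its lower endpoint. Then $|I_*|\le y_*$, and every step starting in $I_*$ lowers the level by at least $y_*/\kappa$. If a head $I\subset I_*$ has $L\ge2$ occupied children, then $y_*/\kappa\le t_{L-1}\le(1-\varepsilon)^{L-2}y_*$. In all cases, therefore,

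$$L\le L_*:=2+\varepsilon^{-1}\log\kappa.$$

We need one lemma, which shows that $S_0$ has little effect within a short head.

**Lemma 4.2.** *There is $c_0\in(0,1/256]$, depending only on $\varphi,\varphi',\omega$, with the following property. Let $I\subset I_*$ be an occupied head with $|I|\le\ell_0y_*$, where $\ell_0=c_0L_*^{-4}$. If its occupied children have representatives, then the matrix (3.3) is $\varphi'$-sectorial.*

*Proof.* By Lemma 2.3(b) and Definition 3.2,

$$\|u_j-r_p\|\le|I|^{1/2}+8(\varepsilon|I|)^{1/2}\le2\sqrt{\ell_0}\,\|r_p\|.$$

Hence $\|u_j\|\ge\frac78\|r_p\|$ and $\|u_j-u_i\|\le5\sqrt{\ell_0}\,\|u_j\|$. Skew-symmetry now gives

$$|u_i^TS_0u_j|=|u_i^TS_0(u_j-u_i)|\le5\omega\sqrt{\ell_0}\,\sqrt{E_iE_j}.$$

The matrices $A$ and $C$ are sectorial with angle $\arctan(1+\omega)$. Lemma 3.1, with this angle, yields

$$\sum_jE_jx_j^2\le2eL\big(1+(1+\omega)^2\big)\|x\|_C^2.$$

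By the Cauchy–Schwarz inequality, for real $x,x'$,

$$|x^TU^TS_0Ux'|\le10e\,\omega\big(1+(1+\omega)^2\big)L^2\sqrt{\ell_0}\,\|x\|_C\|x'\|_C.$$

Since $L^2\sqrt{\ell_0}\le\sqrt{c_0}$, the factor on the right is at most $\tan\varphi'-\tan\varphi$ when $c_0$ is small. The corresponding factor for $S_1$ is at most $\tan\varphi$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.1.* The storage bound follows from Theorem 2.2.

Call a head $I\subset I_*$ *short* if $|I|\le\ell_0y_*$, and *long* otherwise. A head in $I_*$ of length less than $y_*/\kappa$ contains at most one level, and a child is at most half as long as its parent. We may therefore argue by induction from children to parents. Lemma 4.2 and Theorem 3.3 provide a representative for every occupied short head. When $N(I)\ge2$, it satisfies (3.5) with $\Lambda=e(4/\varepsilon)^{2\varphi'/\pi}$.

For an occupied short head, define

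$$\Phi(I)=\Big(\frac{|I|}{\nu E_I}\Big)^{\theta'}\Big(\frac{\kappa|I|}{y_*}\Big)^{\eta}.$$

Suppose that $N(I)\ge2$. For $j\in G_s$, we have $|J_j|\le2\varepsilon2^{-s}|I|$. Hölder's inequality, the bound $|G_s|\le2/\varepsilon$, and (3.5) give

$$\sum_{j\in G_s}\Phi(J_j)\le(2\varepsilon2^{-s})^{\theta'+\eta}\,(2/\varepsilon)^{1-\theta'}\,(768\Lambda2^s)^{\theta'}\,\Phi(I).$$

Because $\theta'(2-2\varphi'/\pi)=1$, the total power of $\varepsilon$ is $\eta$. The numerical factor is at most $4(1536e)^{2/3}<1100$. The right-hand side is thus at most $1100\,\varepsilon^\eta2^{-s\eta}\Phi(I)$. Summing over $s$ and using (4.2), we find

$$\sum_{j=1}^L\Phi(J_j)\le\tfrac12\Phi(I).\tag{4.3}$$

We claim that every occupied short head satisfies

$$N(I)-1\le\varepsilon^{-2}\Phi(I).\tag{4.4}$$

This is trivial if $N(I)=1$. Otherwise, assume it for the children and write

$$N(I)-1=\sum_{j<L}N(J_j)+\big(N(J_L)-1\big).$$

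The last term is at most $\varepsilon^{-2}\Phi(J_L)$. For $j<L$ there are two cases.

- If $N(J_j)\ge2$, then $N(J_j)\le2(N(J_j)-1)\le2\varepsilon^{-2}\Phi(J_j)$.
- If $N(J_j)=1$, then $u_j=r_{k_j}$, and step $k_j$ lowers the level by $t_j-t_{j+1}\le|J_j|/\varepsilon$. By (2.2), this decrease is at least $\nu E_j$ and at least $y_*/\kappa$. Hence $\Phi(J_j)\ge\varepsilon^{\theta'+\eta}\ge\varepsilon^2$, so $N(J_j)\le\varepsilon^{-2}\Phi(J_j)$.

Thus $N(I)-1\le2\varepsilon^{-2}\sum_j\Phi(J_j)$, and (4.3) proves (4.4).

For a short head, $\|u_I\|\ge\sqrt{y_*}-8|I|^{1/2}\ge\sqrt{y_*}/2$. Hence $E_I\ge\mu y_*/4$ and $\Phi(I)\le\kappa^{\theta'+\eta}$. By (4.4),

$$N(I)\le2\varepsilon^{-2}\kappa^{\theta'+\eta}.$$

We now count the short heads needed to cover the levels in $I_*$. Descendants of $I_*$ in the same generation are disjoint, and those in generation $i$ have length at most $2^{-i}y_*$. So there are at most $\ell_0^{-2}$ long heads. Each has at most $L_*$ occupied children. Every level in $I_*$ lies in a short head that is either $I_*$ itself or a child of a long head. Therefore $I_*$ contains at most

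$$2\varepsilon^{-2}L_*\ell_0^{-2}\kappa^{\theta'+\eta}=2\varepsilon^{-2}c_0^{-2}L_*^9\,\kappa^{\theta'+\eta}$$

levels. Since $\theta'+\eta<\theta$, this is at most a constant times $\kappa^\theta$.

Finally, $(\mathrm{tol}^2,1]$ is covered by the first $\lceil2\varepsilon^{-1}\log(1/\mathrm{tol})\rceil$ children of $(0,1]$. Summing over them completes the proof. ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, restart Algorithm 1 whenever the residual norm has been halved. The number of steps remains $O(\kappa^\theta\log(1/\mathrm{tol}))$, and each step uses at most $2+\varepsilon^{-1}\log(4\kappa)$ stored iterates.*

*Proof.* Apply Theorem 4.1 with tolerance $1/2$ to each cycle. ∎

For any choice of windows, $x_k-x_0$ lies in the $k$th Krylov subspace, so $\|r_k\|$ is at least the GMRES residual norm $\|r_k^G\|$. The following version of the Bernstein–Walsh argument therefore limits every selection rule.

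**Theorem 4.4.** *Let $0\le\varphi<\pi/2$, $\kappa>1$, and $k_0\ge1$. There are a real normal $\varphi$-sectorial matrix with $1/(\mu\nu)=\kappa$ and a real initial residual $r_0\ne0$ such that*

$$\|r_k^G\|\ge\left(\frac{1-\kappa^{-\theta(\varphi)}}{1+\kappa^{-\theta(\varphi)}}\right)^k\|r_0\|,\qquad0\le k\le k_0.$$

*Proof.* Let $\Omega$ be the lens with vertices $1/\kappa$ and $1$ whose two circular arcs meet the real axis at angle $\varphi$. For $\varphi=0$ it is a segment. On $\Omega$ we have $|\arg\lambda|\le\varphi$, $\operatorname{Re}\lambda\ge1/\kappa$, and $\operatorname{Re}(1/\lambda)\ge1$.

The function

$$\Psi(\lambda)=\frac{1-\zeta^{\theta(\varphi)}}{1+\zeta^{\theta(\varphi)}},\qquad\zeta=\frac{\lambda-1/\kappa}{\lambda-1},$$

maps the exterior of $\Omega$ conformally onto the unit disk, with $\Psi(\infty)=0$. If $P$ is a polynomial of degree at most $k$ with $P(0)=1$, then $P\Psi^k$ is bounded and analytic in the exterior. Subharmonicity gives

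$$\Psi(0)^{2k}\le\int_{\partial\Omega}|P|^2\,d\varrho,$$

where $\varrho$ is the harmonic measure at $0$.

By Carathéodory's theorem, some finitely supported probability measure on $\partial\Omega$ has the same integrals of $|P|^2$ for all real $P$ of degree at most $k_0$. Form a real block diagonal normal matrix with one block of order one or two for each node $\lambda$, having eigenvalues $\lambda,\bar\lambda$. Let the squared norm of the component of $r_0$ in that block be the weight of the node. Append the eigenvalues $1/\kappa$ and $1$, with zero components in $r_0$. Then $\mu=1/\kappa$, $\nu=1$, and $\|P(A)r_0\|^2=\int|P|^2\,d\varrho$. ∎

For $\kappa\ge4$, full GMRES can thus require $\frac14\kappa^{\theta(\varphi)}\log(1/\mathrm{tol})$ steps. When $\varphi<\pi/4$, Corollary 4.3 comes arbitrarily close to this exponent with logarithmic storage.

## 5. A convection-diffusion example

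**Example 5.1.** As in [10, Example 5.1], discretize

$$-\Delta u+\sigma u_x+\tau u_y=f$$

on the unit square, with homogeneous Dirichlet conditions, by centered differences of mesh size $h$. We hold $\sigma$ and $\tau$ fixed as $h\to0$, and put $\gamma=\sqrt{\sigma^2+\tau^2}$. No smallness of $\gamma$ is assumed.

Here $A=H+S$, where $H$ is the five-point Laplacian, with eigenvalues in $[8,8h^{-2}]$. A centered difference is the average of two one-sided differences, so

$$\|Sv\|\le\gamma\,(v^THv)^{1/2}.\tag{5.1}$$

It follows that $\|Av\|\le(\sqrt8/h+\gamma)(v^THv)^{1/2}$, and hence $\kappa\le(h^{-1}+\gamma)^2$.

Fix any $\varphi\in(0,\pi/4)$. Let $\Pi$ be the spectral projector of $H$ for the eigenvalues that are at least $\gamma^2\cot^2\varphi$, and set

$$S_1=\Pi S\Pi,\qquad S_0=S-S_1=S(I-\Pi)+(I-\Pi)S\Pi.$$

By (5.1),

$$\|H^{-1/2}S_1H^{-1/2}\|\le\tan\varphi,\qquad\|S_0\|\le2\gamma^2\cot\varphi.$$

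Thus (4.1) holds with $\omega=\frac14\gamma^2\cot\varphi$, independently of $h$.

Given $\eta>0$, choose $\varphi$ with $\theta(\varphi)<(1+\eta)/2$. By Corollary 4.3, there is an $\varepsilon$ depending only on $\eta$ for which the restarted algorithm takes

$$O\big(h^{-1-\eta}\log(1/\mathrm{tol})\big)$$

steps and stores $O(\log(1/h))$ iterates. This holds for every right-hand side and every initial guess. The implied constants depend on $\eta$ and $\gamma$, so the statement does not cover refinement at a fixed mesh Reynolds number.

## 6. Concluding remarks

For linear systems with a dominant symmetric part, logarithmically many iterates, selected by their residual norms, bring the worst-case exponent of NGMRES arbitrarily close to that of full GMRES.

The result is asymptotic in $\kappa$. Conditions (3.4) and (4.2) force a very small $\varepsilon$, so the constants in our bounds are far too large for practical use. We have not tested moderate values of $\varepsilon$ numerically or analyzed rounding errors.

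Three questions are left open. We do not know whether the restriction $\varphi<\pi/4$ is necessary; for general matrices with larger angles we have only (2.2). We have not proved a lower bound for the sliding window NGMRES($m$) beyond Theorem 4.4, nor shown that logarithmically many iterates are needed. Finally, Algorithm 1 can be adapted to nonlinear problems, and it would be useful to have a local version of Theorem 4.1 in that setting.
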